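# Letting the Black Box Choose Its Audit: Optimal Regulation with Linear Explainers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regulator can verify only $k$ linear statistics of a firm's prediction function, and must announce them before the function is built. For quadratic losses with common weights, we characterize what she can enforce when the statistics may depend on an unverified filing by the firm. With finitely many types, optimal regulation with or without fees solves a semidefinite program, and audits each type on the principal components of a *virtual misalignment* matrix. When fees are allowed and the state and a mean-zero bias are independent Gaussian vectors, we find the exact number of statistics that makes a black box as good as a transparent model. It is governed by the effective dimension of bias relative to the regulator's uncertainty, and can stay bounded while the number that a fixed explainer needs grows without bound. When the state is verifiable and the bias has mean zero, the best fixed explainer can be arbitrarily far from optimal. If the bias is also log-concave, a fixed explainer of twice the dimension is within a constant factor of the optimum.

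## 1 Introduction

A bank supervisor cannot inspect every score that a credit model assigns. She can check a few averages or regression coefficients, and the lender usually knows which ones before he trains the model. How much control do these few numbers give her? How many does she need before opacity stops mattering?

Blattner, Nelson, and Spiess (2021), henceforth BNS, posed this problem as a game. They showed that a linear explainer targeted at the conflict of interest attains the first best if its dimension is at least the rank of the misalignment. Their principal uses one explainer for all agents, and knows her preferred model by the time of the audit. This leaves open what the best regulation is when misalignment has high rank, or when the agent knows more than the principal ever will.

We study the full mechanism-design problem, keeping linear explainers and quadratic losses with common weights. The agent may first make a filing that nobody can verify. The principal then announces $k$ statistics, possibly drawn by lottery, and the agent builds whatever model he likes. Nothing is kept secret from him.

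The filing changes what an explainer is for. Once the agent's type is known, one statistic is enough to correct his bias. The other statistics serve to keep the filing honest, by forcing a liar to build part of a model that he does not want. A direction in which the temptation to lie is weak needs to be checked only rarely. Audit capacity therefore limits the trace of a matrix where a fixed explainer limits its rank.

We obtain three sets of results.

First, we characterize the enforceable outcomes for every distribution of types (Theorem 1). For finitely many types we solve for optimal regulation, both with fees and with pass/fail audits alone (Theorem 2). The optimal explainer for a type consists of the leading principal components of a matrix that combines his bias with the deviations of the types tempted to imitate him.

Second, with fees and Gaussian preferences, we determine the complexity–oversight frontier to within one statistic (Theorem 3). Suppose further that the state, with covariance $\Sigma$, is independent of a mean-zero bias with covariance $B\ne0$. Then $k$ statistics attain the full-transparency optimum if and only if

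$$k\ \ge\ \operatorname{tr}\big(B(B+\Sigma)^{+}\big)+1-\lambda ,$$

where $^+$ is the pseudoinverse and $\lambda\in(0,1]$ is an explicit eigenvalue (Theorem 4). At $\Sigma=0$ this is the rank condition of BNS. For $n$-dimensional models with $B=\Sigma/n$ of full rank, two statistics suffice, while a fixed explainer needs all $n$.

Third, we return to a verifiable state and, for mean-zero bias, measure what a fixed explainer gives up (Theorem 5). If the best one leaves a fraction $\eta$ of the unregulated loss, no regulation of the same capacity leaves less than $\eta^2/4$. This bound is sharp. For log-concave bias, a fixed explainer of dimension $2k$ is within a universal constant of the best regulation with $k$ statistics.

**Literature.** The preferences, the linear explainers and the idea of targeting come from BNS. Their 2023 revision concentrates on a known state, and names the combination of private information and opacity as a relevant further case.

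Our mechanisms require both honesty and obedience, as in Myerson (1982). When the whole action is contractible, incentive compatibility is characterized by Rochet (1987) with transfers and by Kleiner (2026) without them. For quadratic losses, these correspond to the case $k=n$ of Theorem 1. We also use Kleiner's device of replacing payments by noise in the action. Frankel (2016) and Bergemann, Koh, and Morris (2026) likewise let rules depend on the whole action. Our constraint on how much of the action can be verified is absent from these papers.

The choice of what to monitor is studied by Maskin and Riley (1985) and Li and Yang (2020). Closest in spirit are Khalil and Lawarrée (2001), whose principal deters misreports by choosing ex post which variable to check. There, and in Ederer, Holden, and Meyer (2018), the agent acts without knowing how he will be measured. Ours knows. Leniency for self-reporting goes back to Kaplow and Shavell (1994). Carroll and Egorov (2019) verify one coordinate of an exogenous type, whereas our agent can adapt what is verified.

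Several tools are borrowed. Reading multipliers as flows that define virtual types is standard (Cai, Devanur, and Weinberg, 2016). The matrix equation in Theorem 4 also arises in quantum estimation (Personick, 1971), and its trace is a version of the effective dimension of ridge regression (Zhang, 2005). The log-concave bound uses the slicing theorem of Klartag and Lehec (2025).

Section 2 gives two examples. Section 3 presents the model and results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model: Illustrative Example

A lender chooses scores $f\in\mathbb R^n$ for $n$ borrower segments. He loses $|f-u|^2$ and the regulator loses $|f-w|^2$.

**Example: A favored segment.** The regulator can verify $w$. The lender wants to raise the score of one segment by one unit, and each segment is equally likely to be his favorite. The best fixed explainer with $k$ statistics leaves a loss of $1-k/n$.

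Instead, let the lender name a segment, and require its score to exceed the regulator's ideal by exactly $1/2$. Naming his favorite costs him $1/4$. Naming another segment lets him keep the distortion he wants, but forces on him one he does not want, which also costs $1/4$. Honesty is optimal, and one statistic reduces the regulator's loss to $1/4$ for every $n$.

**Example: Exaggerated scores.** Now only the lender knows the state. His ideal $u$ has full support and $w=(1-a)u$, where $0<a<1$ and $an$ is an integer. A fixed explainer needs all $n$ statistics for the first best.

Instead, let the lender file a vector $x$ and pay $a(1-a)|x|^2$. The regulator publicly draws $an$ segments. The scores of those segments, and the single statistic $x^\top f$, must agree with the model $(1-a)x$. If $P$ projects onto the checked directions, the lender's expected cost is

$$\mathbb E|P(u-x)+ax|^2+a(1-a)|x|^2\ \ge\ a|u-x|^2+2a\,x^\top(u-x)+a|x|^2=a|u|^2 .$$

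Equality holds at $x=u$, after which he builds $f=w$. With 10,000 segments and $a=0.01$, the first best takes 101 statistics.

## 3 A Model of Oversight with Self-Selected Explainers

### 3.1 A Regulation Game with Filings

An agent of type $t$ chooses a prediction function $f\in\mathbb R^n$. The type determines his bliss point $u_t$ and the principal's bliss point $w_t$. His *bias* is $b_t=u_t-w_t$.

**Assumption 1 (Preferences).** *The agent minimizes the expectation of $|f-u|^2$ plus any charge. The principal minimizes the loss $\mathbb E|f-w|^2$. Both $u$ and $w$ have finite second moments.*

Any fixed positive definite weight matrix shared by the two parties reduces to this case by a change of coordinates. An explainer with at most $k$ linear statistics is equivalent to an orthogonal projection of rank at most $k$.

**Assumption 2 (Timing).** *A regulation of capacity $k\in\{1,\dots,n\}$ proceeds as follows.*

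1. *Rule-setting stage. The principal commits to a set of messages. To each she attaches a lottery over pairs $(P,\tau)$, where $P$ is an orthogonal projection of rank at most $k$ and $\tau$ is a charge schedule with values in $(-\infty,\infty]$.*
2. *Filing stage. The agent learns $t$ and sends a message. The pair $(P,\tau)$ is drawn and announced.*
3. *Training stage. The agent chooses $f$.*
4. *Audit stage. The principal observes $Pf$, and the agent is charged $\tau(Pf)$.*

A regulation is *pass/fail* if all charges are $0$ or $\infty$. It has a *fixed explainer* if $P$ is constant. Longer conversations before training are covered by treating the agent's plan for the conversation as one message.

We consider regulations together with a best response that gives every type a finite expected cost and an integrable charge. All maps are Borel. Let $L_k$ be the infimum of the principal's loss, and $L_k^0\ge L_k$ the infimum over pass/fail regulations.

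Some of what the agent knows may become verifiable at the audit. The principal can ask for this part in the filing and fail him if he misstates it, which is as good as knowing it in advance. We condition on it throughout. A *verifiable state*, as in BNS, is then the case of constant $w$.

The *full-transparency* loss is $L_n$. Nonlinear explainers, secret audits and ex-ante restrictions cannot improve on it, since each confronts the agent with an expected charge that is a function of his message and $f$.

For $M\succeq0$, let $\operatorname{top}_k(M)$ be the sum of its $k$ largest eigenvalues and $\operatorname{tail}_k(M)$ the sum of the others. Write

$$\mathcal Q_k=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le k\}.$$

Ky Fan's maximum principle gives $\max_{Q\in\mathcal Q_k}\operatorname{tr}(QM)=\operatorname{top}_k(M)$.

### 3.2 What $k$ Statistics Can Enforce

Call $G=u-f$ the *correction* that regulation induces. The *outcome* for type $t$ consists of $g_t=\mathbb E[G\mid t]$, $s_t=\mathbb E[|G|^2\mid t]$ and the expected charge $\pi_t$. The principal's loss is

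$$\mathbb E\big[|b|^2-2b^\top g+s\big]\ \ge\ \mathbb E|b-g|^2, \tag{1}$$

with equality exactly when $G=g$ almost surely.

**Theorem 1 (Enforceable outcomes).** *An outcome $(g,s,\pi)$ arises from a regulation of capacity $k$ if and only if there are $Q_t\in\mathcal Q_k$ such that the quadratics*

$$q_t(x)=s_t+2g_t^\top(x-u_t)+(x-u_t)^\top Q_t(x-u_t)$$

*satisfy, for all types $t,t'$,*

$$q_t\ge0\ \text{ on }\mathbb R^n, \tag{N}$$

$$s_{t'}+\pi_{t'}\ \le\ q_t(u_{t'})+\pi_t. \tag{IC}$$

*It arises from a pass/fail regulation if and only if, in addition, $\pi\equiv0$.*

Here $Q_t$ is the average projection that type $t$ faces, and $q_t(x)$ is what complying with his audit would cost an agent with bliss point $x$. The conditions are jointly convex in $(g,s,\pi,Q)$, and the loss is affine. Choosing among all regulations is thus a convex problem.

### 3.3 Optimal Explainers Target Virtual Misalignment

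Suppose there are finitely many types $i$, with probabilities $p_i>0$. Condition (N) says that $\begin{pmatrix}Q_i&g_i\\ g_i^\top&s_i\end{pmatrix}\succeq0$, so the principal's problem is a semidefinite program. Its dual identifies what she should inspect.

Let $\mu_{ij}\ge0$ be a weight on the temptation of type $j$ to imitate type $i$. Define

$$\beta_i=b_i+\sum_j\mu_{ij}(u_j-u_i),\qquad \alpha_i=1-\sum_j\mu_{ij}+\frac1{p_i}\sum_jp_j\mu_{ji}.$$

Call $\mu$ *admissible* if, for every $i$, either $\alpha_i>0$, or $\alpha_i=0$ and $\beta_i=0$. Call it *balanced* if every $\alpha_i=1$. The *virtual misalignment* of type $i$ is

$$M_i=\frac{\beta_i\beta_i^\top}{\alpha_i}+\sum_j\mu_{ij}(u_j-u_i)(u_j-u_i)^\top,$$

where the first term is zero if $\alpha_i=0$.

**Theorem 2 (Optimal regulation).** *With finitely many types, optimal regulations with and without fees exist, and*

$$L_k^0=\mathbb E|b|^2-\min_{\mu\text{ admissible}}\sum_ip_i\operatorname{top}_k(M_i),\qquad L_k=\mathbb E|b|^2-\min_{\mu\text{ balanced}}\sum_ip_i\operatorname{top}_k(M_i).$$

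*In either problem, fix a minimizing $\mu$. In every optimal regulation, type $i$ almost surely faces an explainer with $\operatorname{tr}(PM_i)=\operatorname{top}_k(M_i)$. If $\alpha_i>0$, he builds $f=u_i-P\beta_i/\alpha_i$.*

With a verifiable state, the best fixed explainer takes principal components of the single matrix $\mathbb E[bb^\top]$. The optimal regulation takes principal components of a separate matrix for each filing. The first term of $M_i$ values correcting the type who files honestly. The second values deterring those who might imitate him. The explainer needs to be random only when the $k$-th eigenvalue of $M_i$ ties with the next.

### 3.4 When the Complexity–Oversight Trade-off Disappears

We next let the state be private. In this subsection the set of types is the support of $(u,w)$. Put $z=u-\mathbb Eu$, let $J_+$ denote the positive part of a symmetric matrix $J$, and define

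$$\Phi(\kappa)=\min\big\{\mathbb E|b-\mathbb Eb-Jz|^2:\ J=J^\top,\ J\preceq I,\ \operatorname{tr}J_+\le\kappa\big\}.$$

**Theorem 3 (Gaussian frontier).** *If $(u,w)$ is jointly Gaussian with $\operatorname{Var}(u)\succ0$, then*

$$\Phi(k)\le L_k\le\Phi(k-1),\qquad L_n=\Phi(n).$$

*The upper bound is achieved with fees by a rule $f=u-\mathbb Eb-Jz$. It holds for every distribution with the same first and second moments.*

The matrix $J$ measures how far regulation damps the agent's response to his own ideal. The rule has $n-\operatorname{tr}J$ degrees of freedom in the statistical sense, so $k$ verified statistics remove at most $k$ degrees of freedom. The principal can spread this reduction over any number of directions. Negative eigenvalues of $J$, which make the agent respond more strongly, do not count against the budget.

The following result locates the point at which the budget stops binding, without the slack of one statistic.

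**Theorem 4 (Exact threshold for costless opacity).** *Let $w\sim\mathcal N(\bar w,\Sigma)$ and $b\sim\mathcal N(0,B)$ be independent, with $B\neq0$, and allow fees. Put $C=B+\Sigma$ and $d=\operatorname{tr}(BC^+)$. Let $J^*$ solve*

$$J^*C+CJ^*=2B$$

*on the range of $C$ and vanish on its kernel. Let $\lambda\in(0,1]$ be its smallest positive eigenvalue.*

*(a) Some regulation of capacity $k$ attains the full-transparency loss $L_n$ if and only if $k\ge d+1-\lambda$.*

*(b) Every regulation that attains $L_n$ induces $f=u-J^*z$ almost surely. Hence a fixed explainer can attain $L_n$ only if $k\ge\operatorname{rank}B$. If $\Sigma\succ0$, no policy that confines $f$ to a proper affine subspace attains it.*

When $B$ and $\Sigma$ commute, each common eigendirection contributes to $d$ the share of its variance that is due to bias. Thus $d$ quantifies the intuition of BNS that complex models should be allowed when bias is small relative to uncertainty about the state. Once $k\ge d+1$, neither further disclosure nor any restriction on complexity can help.

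For example, if $B=\varepsilon\Sigma\succ0$, the condition is $k\ge1+(n-1)\varepsilon/(1+\varepsilon)$. Even full transparency removes only the fraction $\varepsilon/(1+\varepsilon)$ of the loss here. The rest is the cost of private information, which no explainer can recover.

If the bias is isotropic, capacity $d+1$ suffices for a much larger class of priors.

**Proposition 1 (Non-Gaussian states).** *Let $w=w_0+\zeta$, where $w_0$ is arbitrary with finite second moments and $\zeta\sim\mathcal N(0,\Sigma)$. Let $b\sim\mathcal N(0,\gamma I)$ with $\gamma>0$, and let $w_0,\zeta,b$ be independent. If $k\ge\gamma\operatorname{tr}\big((\gamma I+\Sigma)^{-1}\big)+1$, a regulation of capacity $k$ with fees induces $f=\mathbb E[w\mid u]$ and attains $L_n$.*

In the Gaussian rules, the cost of giving up fees is controlled by how much the fee varies across types.

**Proposition 2 (Removing fees).** *Take a rule constructed for Gaussian types in Theorem 3 or 4, with capacity $k$, loss $\ell$, and a fee of standard deviation $\sigma$. For a universal constant $c$,*

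$$L_k^0\le\ell+c\,\sigma\log\big(2+\mathbb E|b|^2/\sigma\big),$$

*where the last term is zero if $\sigma=0$. In Theorem 4, $\sigma^2\le2\operatorname{tr}(B^2)$.*

If the same rule is applied in $m$ independent identical markets, $\sigma$ grows like $\sqrt m$, so the cost per market of giving up fees vanishes. This is the linking effect of Jackson and Sonnenschein (2007).

### 3.5 Limits of Fixed Targeted Explainers

Suppose the state is verifiable, $\mathbb Eb=0$ and $B=\operatorname{Var}(b)\ne0$. Under a fixed explainer the agent keeps the distortion $(I-P)b$, and requiring $Pf=Pw$ removes the rest. The best fixed explainer therefore leaves $\operatorname{tail}_k(B)$ of the unregulated loss $\operatorname{tr}B$.

**Theorem 5 (Value of self-selection).** *In this setting:*

*(a) $L_k\ge\operatorname{tail}_k(B)^2/(4\operatorname{tr}B)$.*

*(b) The constant $1/4$ cannot be improved, even for pass/fail regulations without lotteries. Moreover, for every $K$ and $\varepsilon>0$, some finite type distribution has $L_3^0\le\varepsilon$ and $\operatorname{tail}_K(B)\ge1/2$.*

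*(c) If $b$ is log-concave, then $L_k\ge c\,\operatorname{tail}_{2k}(B)$ for a universal constant $c>0$.*

In the examples behind (b), the agent cares greatly about a few directions, and his preferences there identify his bias everywhere else. A small concession on those directions buys an honest filing. Under log-concavity the large components of the bias cannot reveal so much about the small ones. The prescription of BNS is then right up to constants.

### 3.6 Scope and Extensions

The lottery is generated by one public uniform variable, which can be read as calendar time. If losses accrue evenly over a deployment period, a rotation schedule announced right after the filing does the same job. This holds even if the agent can retrain at every instant for free.

We select the principal's preferred best response. In the rules of Theorems 3 and 4, replacing $J$ by $J-\varepsilon I$, with the same $Q$ in Lemma 1 below, makes misreporting $u$ strictly costly. This requires capacity at most $\lceil\operatorname{tr}J_+\rceil+1$ and changes the loss by $O(\varepsilon)$.

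We limit what the principal can verify, not the length of the filing, so the results do not address the secrecy of proprietary models. We omit participation constraints, signals from deployment, and differences in weight matrices. The values $L_k$ and $L^0_k$ for $k<n$ involve no ex-ante restriction. Under a fixed affine restriction, the analysis applies to the projections of $u$ and $w$ onto the permitted space, but we do not optimize that space.

## 4 Conclusion

With quadratic losses and common weights, a regulator who can verify a few linear statistics should in general let them depend on what the firm declares. She should aim them both at the declared bias and at the false declarations that are most tempting. With fees and an independent Gaussian state and mean-zero bias, the number of statistics she needs to match full transparency is set by the effective dimension of misalignment. This can be far below its rank.

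## Appendix: Proofs

Write $V_t=s_t+\pi_t$ and $\Delta=u_{t'}-u_t$. Then (IC) reads

$$V_{t'}\le V_t+2g_t^\top\Delta+\Delta^\top Q_t\Delta. \tag{2}$$

### Proof of Theorem 1

*Necessity.* Fix $t$, and let $(P,\tau,f)$ be the random result of his best response. The charge depends only on $Pf$, so optimality forces $(I-P)f=(I-P)u_t$. That is, $PG=G$ almost surely. Put $Q_t=\mathbb E[P\mid t]\in\mathcal Q_k$. Then

$$\mathbb E\big[|P(x-f)|^2\mid t\big]=\mathbb E\big[|P(x-u_t)+G|^2\mid t\big]=q_t(x), \tag{3}$$

which gives (N). Type $t'$ can copy the message of $t$ and then build $Pf+(I-P)u_{t'}$. He incurs the same charge, so his expected cost is $q_t(u_{t'})+\pi_t$. This gives (IC). In a pass/fail regulation, finite cost implies $\pi_t=0$.

*Sufficiency.* Moving $Q_t$ toward $I$ preserves (N) and (IC), so assume $\operatorname{tr}Q_t=k$. Let messages be types.

After message $t$, draw $P$ by systematic sampling (Madow, 1949). Cover $[0,k)$ by consecutive half-open intervals whose lengths are the eigenvalues of $Q_t$. For $U$ uniform on $[0,1)$, project onto the eigenvectors whose intervals meet $U+\mathbb Z$. Then $P$ has rank $k$ and mean $Q_t$.

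By (N), $g_t$ lies in the range of $Q_t$ and $r=s_t-g_t^\top Q_t^+g_t\ge0$. Choose a unit vector $v$ in the range of $P$ and an independent fair sign $\epsilon$, and set

$$G=PQ_t^+g_t+\epsilon\sqrt r\,v .$$

Then $PG=G$, $\mathbb EG=g_t$ and $\mathbb E|G|^2=s_t$. Charge $\pi_t$ if $Pf=Pu_t-G$, and $\infty$ otherwise.

The lowest cost of type $t'$ after message $t$ is $\mathbb E|P\Delta+G|^2+\pi_t=q_t(u_{t'})+\pi_t$. By (IC), honesty is optimal, and an honest agent builds $u_t-G$. If $\pi\equiv0$, this regulation is pass/fail. ∎

### Proof of Theorem 2

We minimize the left side of (1) subject to (IC), over the closed convex domain defined by (N) and $Q_i\in\mathcal Q_k$. The charges are either free or fixed at zero.

Since $q_i(u_i-g_i)\ge0$ and $Q_i\preceq I$, we have $|g_i|^2\le s_i$. The loss is therefore at least $\sum_ip_i(\sqrt{s_i}-|b_i|)^2$, so a bound on it bounds $s$ and $g$. After normalizing $\pi_1=0$, (IC) bounds the charges. Hence the minimum is attained.

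The constraints (IC) are affine. The point $g_i=0$, $s_i=1$, $\pi_i=0$, $Q_i=I/(2n)$ satisfies them and lies in the relative interior of the domain. Thus strong duality holds and optimal multipliers exist (Rockafellar, 1970, Theorem 28.2).

Attach the multiplier $p_i\mu_{ij}$ to the constraint that $j$ not imitate $i$. With $\Lambda_i=\sum_j\mu_{ij}(u_j-u_i)(u_j-u_i)^\top$, the Lagrangian is

$$\sum_ip_i\Big[|b_i|^2-2\beta_i^\top g_i+\alpha_is_i+(\alpha_i-1)\pi_i-\operatorname{tr}(Q_i\Lambda_i)\Big].$$

Its infimum is $-\infty$ unless $\mu$ is admissible. If charges are free, it is $-\infty$ unless $\mu$ is balanced. For the remaining $\mu$ the term in $\pi_i$ vanishes, and when $\alpha_i>0$ the bracket equals

$$|b_i|^2+\alpha_i\,q_i(u_i-\beta_i/\alpha_i)-\operatorname{tr}(Q_iM_i).$$

The middle term is nonnegative. For any $Q_i$, it vanishes for the permitted choice $g_i=Q_i\beta_i/\alpha_i$, $s_i=\beta_i^\top Q_i\beta_i/\alpha_i^2$. When $\alpha_i=0$ the same expression holds without the middle term. The infimum of the bracket is therefore $|b_i|^2-\operatorname{top}_k(M_i)$, which proves both formulas.

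An optimal regulation minimizes the Lagrangian at every optimal $\mu$. So $\mathbb E[\operatorname{tr}(PM_i)\mid i]=\operatorname{top}_k(M_i)$, which forces equality almost surely. If $\alpha_i>0$, then also $q_i(u_i-\beta_i/\alpha_i)=0$, and (3) gives $G=P\beta_i/\alpha_i$. ∎

### Two lemmas

**Lemma 1.** *Suppose $V_t$, $g_t$ and $0\preceq Q_t\preceq I$ satisfy (2). Put $S_t=I-Q_t$ and $e_t=|S_tg_t|^2/(g_t^\top S_tg_t)\le1$, with $e_t=0$ if $S_tg_t=0$. If $\operatorname{tr}Q_t+e_t\le k$ for all $t$, then a regulation of capacity $k$ induces $f=u-g$ with the fee $V-|g|^2$.*

*Proof.* Drop the subscript. Let $\hat Q=Q+Sgg^\top S/(g^\top Sg)$, or $\hat Q=Q$ if $Sg=0$. Cauchy–Schwarz gives $Q\preceq\hat Q\preceq I$. Also $\hat Qg=g$ and $\operatorname{tr}\hat Q=\operatorname{tr}Q+e$. With $s=|g|^2$, the associated quadratic is

$$q(u+\Delta)=(\Delta+g)^\top\hat Q(\Delta+g)\ge0,$$

and (2) still holds. Apply Theorem 1. Since $s=|g|^2$, the correction is deterministic. ∎

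**Lemma 2.** *Suppose $u$ has a density and every point of $\mathbb R^n$ is some type's bliss point. Under any regulation, $V_t=V(u_t)$ for a locally Lipschitz function $V$, and $g=\frac12\nabla V(u)$ almost surely.*

*Proof.* Taking $\Delta=0$ in (2) shows that $V_t$ depends only on $u_t$. Since $Q_t\preceq I$, (2) also shows that $|x|^2-V(x)$ has the subgradient $2(u_t-g_t)$ at $u_t$. This function is therefore convex, hence locally Lipschitz and differentiable almost everywhere. ∎

### Proof of Theorem 3

*Upper bound.* For symmetric $J\preceq I$, take $g=\mathbb Eb+Jz$ and $V=2(\mathbb Eb)^\top z+z^\top Jz$. Then (2) holds for every $Q\succeq J$. Lemma 1 with $Q=J_+$ gives $L_k\le\Phi(k-1)$. With $Q=I$ it gives $L_n\le\Phi(n)$. These losses depend only on first and second moments.

*Lower bound.* Take a regulation of capacity $k$ with finite loss, and let $C=\operatorname{Var}(u)$. By (1), $g$ is square integrable. By Lemma 2 and the Gaussian Poincaré inequality, so is $V(u)$. Hence

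$$A(h)=\mathbb EV(u+h)=\mathbb E\big[V(u)\exp(h^\top C^{-1}z-\tfrac12h^\top C^{-1}h)\big]$$

is smooth. Gaussian integration by parts (Stein, 1981) gives

$$\nabla A(0)=2\,\mathbb Eg,\qquad\nabla^2A(0)=2J,\qquad\text{where }J=\mathbb E[gz^\top]C^{-1}.$$

In particular, $J$ is symmetric. Averaging (2) with $\Delta=h$ gives

$$A(h)\le A(0)+2(\mathbb Eg)^\top h+h^\top\bar Qh,\qquad\bar Q=\mathbb EQ_t\in\mathcal Q_k .$$

Thus $J\preceq\bar Q\preceq I$. Taking traces on the span of the eigenvectors of $J$ with positive eigenvalues gives $\operatorname{tr}J_+\le k$.

The residual $\nu=g-\mathbb Eg-Jz$ is a function of $u$ and is orthogonal to all affine functions of $u$. Since $\mathbb E[b\mid u]$ is affine,

$$\mathbb E|b-g|^2=\mathbb E|b-\mathbb Eb-Jz|^2+|\mathbb Eb-\mathbb Eg|^2+\mathbb E|\nu|^2\ \ge\ \Phi(k). \tag{4}$$

Combine this with (1). ∎

### Proof of Theorem 4

Both $z$ and $b$ lie in the range of $C$. Restricting the quadratics $q_t$ to the affine support of $u$ preserves (N), (IC) and the loss, and does not increase $\operatorname{tr}Q_t$. For lower bounds we may therefore assume $C\succ0$. The construction below works in the original space.

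By independence, the objective in $\Phi$ is $\operatorname{tr}B-2\operatorname{tr}(JB)+\operatorname{tr}(JCJ)$. It is strictly convex on symmetric matrices, with first-order condition $JC+CJ=2B$. The solution satisfies

$$J^*=2\int_0^\infty e^{-xC}Be^{-xC}\,dx,\qquad I-J^*=2\int_0^\infty e^{-xC}\Sigma e^{-xC}\,dx. \tag{5}$$

So $0\preceq J^*\preceq I$, and $J^*$ is the unique minimizer in $\Phi(n)$. Multiplying the first-order condition by $C^{-1}$ and taking traces gives $\operatorname{tr}J^*=d$.

*Part (b).* A regulation that attains $L_n$ has equality in (1) and (4). Hence $g=J^*z$ and $s=|g|^2$, so $G=J^*z$ almost surely. This also holds in the original space, because the restriction leaves $s$ unchanged.

A fixed explainer must then contain the range of $J^*$ in its own range. By (5), $\ker J^*\subseteq\ker B$, so $k\ge\operatorname{rank}B$. If $\Sigma\succ0$, then (5) gives $I-J^*\succ0$. So $f$ has a density and cannot be confined to a proper affine subspace.

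*Part (a), sufficiency.* Apply Lemma 1 with $g=J^*z$, $V=z^\top J^*z$ and $Q=J^*$. The vector $g$ lies in the range of $J^*$, where $I-J^*$ has eigenvalues at most $1-\lambda$. Hence $e_t\le1-\lambda$, and any capacity $k\ge d+1-\lambda$ suffices.

*Part (a), necessity.* Suppose a regulation of capacity $k$ attains $L_n$. By (b) and Lemma 2, $V=z^\top J^*z+\text{const}$ everywhere. For almost every $t$ we have $g_t=J^*z_t$, so (2), applied for all $\Delta$, gives $Q_t\succeq J^*$. Also $PG=G=g_t$ gives $Q_tg_t=g_t$. With $v=g_t/|g_t|$,

$$k-d\ \ge\ \operatorname{tr}(Q_t-J^*)\ \ge\ v^\top(Q_t-J^*)v=1-v^\top J^*v .$$

The vector $v$ has full support on the unit sphere of the range of $J^*$. The essential supremum of the right side is therefore $1-\lambda$. ∎

### Proof of Proposition 1

Let $C=\gamma I+\Sigma$ and let $\rho$ be the density of $u$. Tweedie's formula gives $\mathbb E[b\mid u]=-\gamma\nabla\log\rho(u)$. Gribonval (2011) uses this gradient structure to write posterior means as penalized least squares.

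The function $\rho(x)\exp(x^\top C^{-1}x/2)$ is a mixture of exponentials of affine functions, so it is log-convex. Thus $\nabla^2\log\rho\succeq-C^{-1}$, and (2) holds with

$$V=-2\gamma\log\rho(u),\qquad g=\mathbb E[b\mid u],\qquad Q=\gamma C^{-1}\preceq I .$$

Lemma 1 implements $f=u-g=\mathbb E[w\mid u]$. Under any regulation, $g$ is almost surely a function of $u$ by Lemma 2. By (1), none does better. ∎

### Proof of Proposition 2

Let $q_t$ and $\pi_t$ be the quadratics and fees of the given rule, so that $s_t=|g_t|^2$. For a number $a$, put $\tilde q_t=q_t+(\pi_t-a)_+$, and let $\mathcal M$ be the closure of $\{\tilde q_t\}$ in the space of quadratics. Every member of $\mathcal M$ is nonnegative and has quadratic part in $\mathcal Q_k$.

For each $x$, the sublevel sets of $q\mapsto q(x)$ on $\mathcal M$ are compact, since $|\nabla q(x)|^2\le4q(x)$. We can therefore assign to every type, measurably, a member of $\mathcal M$ that minimizes $q(u_t)$. By Theorem 1, this assignment is induced by a pass/fail regulation.

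If $\pi_t\ge a$, then (IC) gives, for all $t'$,

$$\tilde q_{t'}(u_t)\ge q_{t'}(u_t)+\pi_{t'}-a\ge\tilde q_t(u_t).$$

We assign this type $\tilde q_t$, which raises the principal's loss from him by $\pi_t-a$. If $\pi_t<a$, his assigned quadratic has value at most $|g_t|^2$ at $u_t$, so the loss from him is at most $(|b_t|+|g_t|)^2$. Hence

$$L_k^0\le\ell+\mathbb E(\pi-a)_++\mathbb E\big[(|b|+|g|)^2\mathbf 1\{\pi<a\}\big].$$

If $\sigma=0$, take $a=\mathbb E\pi$. Otherwise, note that the fee is a polynomial of degree at most two in a Gaussian vector. Hypercontractivity gives $\|\pi-\mathbb E\pi\|_p\le p\sigma$ for $p\ge2$ (Janson, 1997, Chapter 5). With $a=\mathbb E\pi-ep\sigma$, we get

$$\Pr(\pi<a)\le e^{-p},\qquad\mathbb E(\pi-a)_+\le(1+ep)\sigma .$$

Since $\ell\le\mathbb E|b|^2$, we have $\mathbb E|g|^2\le4\mathbb E|b|^2$. Gaussian vectors satisfy $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. By Cauchy–Schwarz, the last term in the bound on $L_k^0$ is thus at most a constant times $e^{-p/2}\mathbb E|b|^2$. Take $p=2+2\log(1+\mathbb E|b|^2/\sigma)$.

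In Theorem 4 the fee is $z^\top(J-J^2)z$ with $J=J^*$. Since $0\preceq J-J^2\preceq J$, its variance is at most $2\operatorname{tr}(JCJC)$. Finally,

$$4\operatorname{tr}(B^2)=\|JC+CJ\|_F^2=2\|JC\|_F^2+2\operatorname{tr}(JCJC)\ge4\operatorname{tr}(JCJC).\qquad∎$$

### Proof of Theorem 5

We first prove a bound that yields both (a) and (c). Let $Y$ be any random variable jointly distributed with the type, and let $\Gamma=\operatorname{Var}(b\mid Y)$. We claim that

$$\big(\mathbb E\operatorname{tail}_k(\Gamma)\big)^2\le4L_k\,\mathbb E\operatorname{tr}\Gamma. \tag{6}$$

Take a regulation with finite loss and put $r=b-g$. Since $w$ is constant, $\Delta=b_{t'}-b_t$. Adding (2) to the same inequality with $t$ and $t'$ exchanged gives

$$2(r_{t'}-r_t)^\top\Delta\ \ge\ \Delta^\top(I-Q_t)\Delta+\Delta^\top(I-Q_{t'})\Delta .$$

Draw $t,t'$ independently from the conditional distribution given $Y$. The left side has mean

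$$4\,\mathbb E\big[r^\top(b-\mathbb E[b\mid Y])\big]\le4\big(\mathbb E|r|^2\,\mathbb E\operatorname{tr}\Gamma\big)^{1/2}.$$

Because $\mathbb E[\Delta\Delta^\top\mid t,Y]\succeq\Gamma$, the right side has mean at least $2\,\mathbb E\operatorname{tail}_k(\Gamma)$. With (1), this proves (6).

*Part (a).* Take $Y$ constant.

*Part (b).* Choose unit vectors $x_1,\dots,x_N\in\mathbb R^m$ with $|x_i^\top x_j|\le\rho<1$ for $i\ne j$. Let $b$ be uniform on the $2N$ vectors $\pm(ax_i,e_i)\in\mathbb R^m\times\mathbb R^N$, where $a>0$ and the $e_i$ are coordinate vectors. Then $\operatorname{tr}B=a^2+1$. The lower right block of $B$ is $I/N$, so eigenvalue interlacing gives $\operatorname{tail}_j(B)\ge1-j/N$.

Put $h=1/(2a(1-\rho))$. After the filing $(i,\pm)$, require the first block of $f-w$ to equal $\pm hx_i$, and coordinate $i$ of its second block to equal zero. This uses $m+1$ statistics.

Honesty costs the agent $(a-h)^2+1$. Misreporting only the sign costs $(a+h)^2+1$. Misreporting the index costs at least

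$$a^2+h^2-2ah\rho=(a-h)^2+1 .$$

So honesty is optimal, and the principal's loss is $h^2=1/(4a^2(1-\rho)^2)$.

For sharpness, take $m=\lceil\sqrt N\rceil$ and let $N,a\to\infty$. Independent uniform unit vectors allow $\rho\to0$, so the ratio of $h^2$ to the bound in (a) at $k=m+1$ tends to one. For the second claim, take $m=2$, $N=2K$, pairwise nonparallel $x_i$, and $a$ large.

*Part (c).* We use the slicing theorem in its entropy form (Klartag and Lehec, 2025, Theorem 1.2 and equations (3) and (6)). There is a universal $c_0$ such that every log-concave random vector $X\in\mathbb R^p$ with nonsingular covariance has differential entropy

$$\operatorname{Ent}(X)\ge\tfrac12\log\det\operatorname{Var}(X)-c_0p. \tag{7}$$

Use coordinates on the span of $b$ in which $B=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$ with $\gamma_1\ge\dots\ge\gamma_N>0$. We may assume $N>m:=2k$. Put $\theta=\gamma_m$, and let $D$ be diagonal with entries $D_i=\min(\gamma_i,\theta)$. Define

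$$Y=(b_i+\sqrt\theta\,\xi_i)_{i\le m},$$

where the $\xi_i$ are standard normals independent of each other and of $b$. Estimating $b_i$ by $Y_i$ for $i\le m$, and by zero otherwise, shows that $\mathbb E\Gamma_{ii}\le D_i$. The mutual information between $b$ and $Y$ is at most

$$\tfrac12\sum_{i\le m}\log(1+\gamma_i/\theta)\le\tfrac12\sum_{i\le m}\log(2\gamma_i/\theta).$$

Fix $p$ with $m\le p\le N$. Marginals of $b$ are log-concave, so (7) gives

$$\operatorname{Ent}(b_1,\dots,b_p\mid Y)\ge\tfrac12\sum_{i\le p}\log D_i-(c_0+1)p .$$

Let $H_p$ be the leading $p\times p$ block of $D^{-1/2}\Gamma D^{-1/2}$. Gaussians maximize entropy for a given covariance, so $\mathbb E\log\det H_p\ge-c_1p$ for a universal $c_1>0$. Applying $\log x\le x$ to the $k$ largest eigenvalues and the arithmetic–geometric mean inequality to the others,

$$\log\det H_p\le\operatorname{tr}H_p+(p-k)\log\frac{\operatorname{tail}_k(H_p)}{p-k}.$$

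Since $\mathbb E\operatorname{tr}H_p\le p$ and $p-k\ge p/2$, Jensen's inequality yields

$$\mathbb E\operatorname{tail}_k(H_p)\ge c_2p,\qquad c_2=\tfrac12e^{-2(c_1+1)}. \tag{8}$$

Let $\Gamma^-$ be $\Gamma$ with its $k$ largest eigenvalues set to zero. Let $R_p$ be the leading $p\times p$ block of $D^{-1/2}\Gamma^-D^{-1/2}$. Then $R_p\succeq0$ and $H_p-R_p$ has rank at most $k$. Taking traces on the kernel of $H_p-R_p$ gives $\operatorname{tr}R_p\ge\operatorname{tail}_k(H_p)$.

Set $D_{N+1}=0$, and note that $D_p=D_{p+1}$ for $p<m$. Summation by parts and (8) give

$$\mathbb E\operatorname{tail}_k(\Gamma)=\mathbb E\operatorname{tr}\Gamma^-=\sum_{p=m}^N(D_p-D_{p+1})\,\mathbb E\operatorname{tr}R_p\ \ge\ c_2\operatorname{tr}D .$$

Since $\mathbb E\operatorname{tr}\Gamma\le\operatorname{tr}D$, inequality (6) implies

$$L_k\ge\tfrac14c_2^2\operatorname{tr}D\ge\tfrac14c_2^2\operatorname{tail}_{2k}(B).\qquad∎$$

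## References

Bergemann, D., A. Koh, and S. Morris (2026): "Mechanism Design for Alignment and Control," arXiv:2609.01595.

Blattner, L., S. Nelson, and J. Spiess (2021): "Unpacking the Black Box: Regulating Algorithmic Decisions," working paper, July 2021; revised 2023, arXiv:2110.03443.

Cai, Y., N. Devanur, and S. M. Weinberg (2016): "A Duality Based Unified Approach to Bayesian Mechanism Design," *Proceedings of STOC*.

Carroll, G. and G. Egorov (2019): "Strategic Communication with Minimal Verification," *Econometrica*, 87.

Ederer, F., R. Holden, and M. Meyer (2018): "Gaming and Strategic Opacity in Incentive Provision," *RAND Journal of Economics*, 49.

Frankel, A. (2016): "Delegating Multiple Decisions," *American Economic Journal: Microeconomics*, 8.

Gribonval, R. (2011): "Should Penalized Least Squares Regression Be Interpreted as Maximum A Posteriori Estimation?" *IEEE Transactions on Signal Processing*, 59.

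Jackson, M. and H. Sonnenschein (2007): "Overcoming Incentive Constraints by Linking Decisions," *Econometrica*, 75.

Janson, S. (1997): *Gaussian Hilbert Spaces*, Cambridge University Press.

Kaplow, L. and S. Shavell (1994): "Optimal Law Enforcement with Self-Reporting of Behavior," *Journal of Political Economy*, 102.

Khalil, F. and J. Lawarrée (2001): "Catching the Agent on the Wrong Foot: Ex Post Choice of Monitoring," *Journal of Public Economics*, 82.

Klartag, B. and J. Lehec (2025): "Affirmative Resolution of Bourgain's Slicing Problem Using Guan's Bound," *Geometric and Functional Analysis*; arXiv:2412.15044.

Kleiner, A. (2026): "Optimal Delegation in a Multidimensional World," arXiv:2208.11835, September 2026 version.

Li, A. and M. Yang (2020): "Optimal Incentive Contract with Endogenous Monitoring Technology," *Theoretical Economics*, 15.

Madow, W. (1949): "On the Theory of Systematic Sampling, II," *Annals of Mathematical Statistics*, 20.

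Maskin, E. and J. Riley (1985): "Input versus Output Incentive Schemes," *Journal of Public Economics*, 28.

Myerson, R. (1982): "Optimal Coordination Mechanisms in Generalized Principal–Agent Problems," *Journal of Mathematical Economics*, 10.

Personick, S. (1971): "Application of Quantum Estimation Theory to Analog Communication over Quantum Channels," *IEEE Transactions on Information Theory*, 17.

Rochet, J.-C. (1987): "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context," *Journal of Mathematical Economics*, 16.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.

Stein, C. (1981): "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9.

Zhang, T. (2005): "Learning Bounds for Kernel Regression Using Effective Data Dimensionality," *Neural Computation*, 17.
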